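# A note on the shape of primal solutions when a second order cone program is written as a semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sim and Zhao showed that when the second order cone in $\mathbb R^{k+1}$ is described by the arrow matrix, the primal optimal solutions of the resulting semidefinite program are in general not arrow matrices. We ask how much can be gained by using any other linear matrix inequality without auxiliary variables. Suppose that one fixed $N$-dimensional space of matrices must contain a primal optimal solution of every solvable instance. For $k+1\le N\le k^{4/3}/1000$, we prove that the least possible order of the inequality is $2^{(k-N/k)/2}$, up to an absolute constant factor. In particular, primal solutions with $O(k)$ linear parameters force exponential order. Among inequalities of order $k+o(k)$, the least possible $N$ is $(1/8+o(1))k^2$. This value is attained by an arrow matrix with quaternion entries.

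## 1. Introduction

A second order cone program (SOCP) is usually turned into a semidefinite program (SDP) by means of the arrow matrix. Let $k\ge2$ and $C^{k+1}=\{x=(x_0,\bar x)\in\mathbb R^{k+1}:\|\bar x\|\le x_0\}$, and consider

$$(\mathcal P)\qquad \min\ c^\top x\quad\text{subject to}\quad a_i^\top x=b_i\ \ (i=1,\dots,m),\quad x\in C^{k+1}.$$

A *description of order $d$* is a linear map $B$ from $\mathbb R^{k+1}$ to the space $S^d$ of real symmetric $d\times d$ matrices such that

$$B(s)\succeq0\iff s\in C^{k+1}.$$

Thus auxiliary variables are not allowed. The standard example is $Arw(s)=\begin{pmatrix}s_0&\bar s^\top\\ \bar s&s_0I\end{pmatrix}$. Applying $B$ to the dual slack of $(\mathcal P)$ and dualizing again gives

$$(\mathcal P_B)\qquad \min\ B(c)\bullet X\quad\text{subject to}\quad B(a_i)\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0 .$$

For $B=Arw$, Sim and Zhao [13] proved that a boundary solution $x=(1,u)$ of $(\mathcal P)$ corresponds to exactly one solution of $(\mathcal P_B)$, namely $\frac12xx^\top$. They concluded that in general no optimal solution is arrow-shaped. These matrices span a space of dimension $k(k+3)/2$, whereas the dual slacks stay in a space of dimension $k+1$.

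Further solution maps for the arrow matrix are given in [11]. For general descriptions, Kummer [7] bounded the order from below, and Li and Shu [8] showed that the least order is $k$. Subspaces containing optimal solutions are the basis of dimension reduction for SDP [10], where they are taken to be Jordan algebras.

Can a better choice of $B$ confine the primal solutions to some subspace of small dimension $N$? If $N=k+1$, then $X$ depends linearly on $x$. Exponential order in this case is classical in substance. It comes from the Clifford relations, as in Tsirelson [14]; see also [2, 9]. We are not aware of earlier bounds of this kind for arbitrary subspaces of larger dimension.

We give a sharp answer in two ranges:

- For $k+1\le N\le k^{4/3}/1000$, the least order is $2^{(k-N/k)/2}$ up to a constant factor (Theorem 2). Each additional $k$ parameters save only a factor $\sqrt2$.
- For order $k+o(k)$, the least $N$ is $(1/8+o(1))k^2$ (Theorem 3). The same holds for descriptions of any order whose nullity at a generic boundary point is bounded.

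## 2. Shapes and Hurwitz systems

We write $X\bullet Y=\operatorname{tr}X^\top Y$ for arbitrary matrices. The space of skew-symmetric $n\times n$ matrices is $K^n$, and $K(V)$ consists of those with range in the subspace $V$. Projectors are orthogonal.

Since $(1,0)$ is interior to the cone, the kernel of $B(1,0)$ lies in the kernel of every $B(s)$. Removing it increases none of the quantities that we bound from below. We therefore assume $B(1,0)\succ0$. The *corank* of $B$ is the nullity of $B(s)$ at a generic boundary point $s$.

**Definition 1.** A subspace $\mathcal X\subseteq S^d$ is a *shape* for $B$ if every $x\in C^{k+1}$ equals $B^*X$ for some positive semidefinite $X\in\mathcal X$. It is a *local shape* if this holds for all $x=(1,u)$ with $u$ in a nonempty open subset of the unit sphere.

By self-duality, $B^*$ maps positive semidefinite matrices into $C^{k+1}$. Hence a shape contains an optimal solution of $(\mathcal P_B)$ whenever $(\mathcal P)$ has one. For the converse, consider the instances

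$$\min\{-u^\top\bar x:\ x_0=1,\ x\in C^{k+1}\},\qquad\|u\|=1.\tag{1}$$

As $B(1,-u)$ is singular, the optimal solutions of the associated SDP are exactly the $X\succeq0$ with $B^*X=(1,u)$. So a subspace that contains one for every $u$ is a shape. For any subspace, the set of $u$ for which it contains one is semialgebraic. This set has measure zero unless the subspace is a local shape.

**Definition 2.** A *Hurwitz system* on $\mathbb R^n$ is a linear map $T:\mathbb R^n\to\mathbb R^{q\times p}$, $p\ge1$, with $T(y)^\top T(y)=\|y\|^2I$. For a $p\times p$ matrix $H\succ0$, put

$$\nu(T,H)=\dim\operatorname{span}\{T(y)HT(y)^\top:y\in\mathbb R^n\}.$$

Hurwitz systems are the matrix form of composition formulas for sums of squares [12]. Kummer [7] used a different link between descriptions and sums of squares.

**Lemma 1.** *Let $n=k-1$.*

*(a) If $B$ has order $d$, corank $r$ and a local shape $\mathcal X$, then there are a Hurwitz system $T$ on $\mathbb R^n$ and $H\succ0$ with*

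$$p\le r,\qquad p+q\le d,\qquad k+\nu(T,H)\le\dim\mathcal X.$$

*(b) Every Hurwitz system $T$ on $\mathbb R^n$ yields a description of order $p+q$ and corank $p$ with a shape of dimension $k+\nu(T,I)$.*

*Proof.* (a) For $y\in\mathbb R^n$, consider the orthogonal boundary vectors

$$x(y)=(1+\|y\|^2,\,1-\|y\|^2,\,2y),\qquad s(y)=\tfrac12(1+\|y\|^2,\,\|y\|^2-1,\,-2y).$$

A semialgebraic family of nonempty sets has a semialgebraic selection, which is smooth on a dense open set [1]. So near some $y_0$ there is a smooth $X(y)\in\mathcal X$, positive semidefinite of constant rank $p$, with $B^*X(y)=x(y)$.

Write $X=GG^\top$ locally, with $G$ smooth and of full column rank $p$. Since $B(s(y))\bullet X(y)=0$, we have $B(s(y))G(y)=0$. In particular $p\le r$. Expand at $y=y_0+z$:

$$B(s(y))=B_0+B_1(z)+\|z\|^2B_2,\qquad G(y)=G_0+G_1(z)+O(\|z\|^2).$$

Here $B_0+B_2\succ0$, because it is the image of a sum of two nonproportional boundary vectors. As $B_0G_0=0$, the matrix $H=G_0^\top B_2G_0$ is positive definite. The terms of first and second order give

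$$B_0G_1+B_1G_0=0,\qquad G_0^\top B_1G_1+\|z\|^2H=0.$$

Hence $G_1^\top B_0G_1=\|z\|^2H$. Write $B_0=F^\top F$, where $F$ has $q=\operatorname{rank}B_0\le d-p$ rows. Then $T(z)=FG_1(z)H^{-1/2}$ is a Hurwitz system.

The Taylor terms of $X$ lie in $\mathcal X$. The map $X\mapsto FXF^\top$ sends the second order term to $T(z)HT(z)^\top$ and kills the terms of order zero and one. The latter span $k$ dimensions, since their images under $B^*$ do. This proves (a).

(b) For $s=(s_0,s_1,s')$, $t\in\mathbb R$ and $y\in\mathbb R^n$, put

$$B(s)=\begin{pmatrix}(s_0+s_1)I_p&T(s')^\top\\T(s')&(s_0-s_1)I_q\end{pmatrix},\qquad X=\frac1p\begin{pmatrix}tI_p\\T(y)\end{pmatrix}\begin{pmatrix}tI_p\\T(y)\end{pmatrix}^{\!\top}.$$

A Schur complement shows that $B$ is a description of corank $p$. The vector $B^*X=(t^2+\|y\|^2,\,t^2-\|y\|^2,\,2ty)$ runs through the boundary of the cone. So these matrices $X$ span a shape, of dimension $1+n+\nu(T,I)$. □

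We need two facts about skew matrices. The first is the argument of Flanders [4].

**Lemma 2.** *(a) If $\phi_0$ has maximal rank in a subspace of $K^n$, then every $\phi$ in that subspace vanishes, as a bilinear form, on $\ker\phi_0$.*

*(b) Let $n\ge3$, and let $\mathcal L$ have codimension $D$ in $S^n$ or in $K^n$. Then the span of the commutators $[\mathcal L,\mathcal L]$ contains $K(V)$ for some $V$ of codimension at most $8D/(n-2)$.*

*Proof.* (a) Let $\Pi$ project onto $\ker\phi_0$, and put $\Delta_t=I-\Pi+t^{-1}\Pi$. As $t\to0$,

$$\Delta_t(\phi_0+t^2\phi)\Delta_t=\phi_0(I-\Pi)+\Pi\phi\Pi+O(t).\tag{2}$$

Rank is lower semicontinuous, so $\Pi\phi\Pi=0$.

(b) Let $\phi\in K^n$ be orthogonal to $[\mathcal L,\mathcal L]$ and have rank $2t$. The map $Z\mapsto[\phi,Z]$ on $S^n$, respectively $K^n$, sends $\mathcal L$ into $\mathcal L^\perp$. Its rank is therefore at most $2D$.

A matrix commuting with $\phi$ preserves its kernel and its range. On the range, the symmetric matrices commuting with $\phi$ span at most $t^2$ dimensions, and so do the skew ones. Hence

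$$2D\ge 2t(n-2t)+\binom{2t}{2}-t^2=t(2n-3t-1)\ge t(n-2)/2.$$

Now apply (a) to the space of all such $\phi$. □

For a Hurwitz system, write $T(y)=\sum y_iT_i$ and $T_i^\top T_j=\delta_{ij}I+J_{ij}$, so that $J_{ij}=-J_{ji}=-J_{ij}^\top$. For $Y\in\mathbb R^{p\times p}$ and $Z\in\mathbb R^{n\times n}$, define

$$L_Y(Z)=\sum_{i,j}Z_{ij}T_iYT_j^\top,\qquad \phi(Y)=(Y\bullet J_{ij})_{i,j}\in K^n.$$

Then $\nu(T,H)$ is the rank of $L_H$ on $S^n$. It equals $1$ if $p=q$ and $H=I$. The next lemma shows that the rank on all of $\mathbb R^{n\times n}$ is never small.

**Lemma 3.** *For every Hurwitz system, every $H\succ0$ and every $Y$,*

$$(L_Y^*L_H-L_H^*L_Y)(Z)=2\big(\phi(YH)Z+Z\phi(HY)\big).\tag{3}$$

*Moreover, $L_H$ has rank at least $n^2/4$ on $\mathbb R^{n\times n}$.*

*Proof.* We have

$$L_Y(Z')\bullet L_H(Z)=\sum_{a,b,i,j}Z'_{ab}Z_{ij}\operatorname{tr}\big(Y^\top(\delta_{ai}I+J_{ai})H(\delta_{jb}I+J_{jb})\big).$$

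Interchanging $Z$ and $Z'$ amounts to changing the signs of both $J_{ai}$ and $J_{jb}$. In the difference, only the terms linear in $J$ remain. This gives (3).

Suppose that some $\phi(HY)$ has rank at least $n/2$. Its nonzero eigenvalues come in opposite pairs, so every eigenvalue has multiplicity at most $n/2$. The map $Z\mapsto\phi(YH)Z+Z\phi(HY)$ is normal, and its eigenvalues are the pairwise sums of those of the two skew matrices. Its rank is thus at least $n^2/2$. By (3), $L_H$ has rank at least $n^2/4$.

Otherwise, Lemma 2(a) gives a subspace $V$ with $\dim V>n/2$ on which every $\phi(Y)$ vanishes. That is, $T(y)^\top T(y')=(y^\top y')I$ for $y,y'\in V$. For $Z\in V\otimes V$ we get $T(y)^\top L_H(Z)T(y')=(y^\top Zy')H$. So $L_H$ is injective on $V\otimes V$. □

## 3. Shapes of small dimension

We show that a Hurwitz system with small $\nu$ is essentially square. If $\nu$ is small, then the products $T_iT_j^\top$ span a small space after multiplication by the defect $\|y\|^2I-T(y)T(y)^\top$. In view of Lemma 3, the defect must then vanish on a large subspace.

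The following lemma supplies the dimension bound. Its first part is a scaling argument in the manner of Kempf and Ness [6] and Forster [5]. We identify $S^n$ with the space of symmetric bilinear forms. On four-linear forms, $\tau_{ij}$ interchanges arguments $i$ and $j$.

**Lemma 4.** *Let $W\subseteq S^n$ have dimension $\nu$, and suppose that*

$$\dim\{w\in W:w|_U=0\}\le\lambda\operatorname{codim}U\quad\text{for every subspace }U\subseteq\mathbb R^n.\tag{4}$$

*(a) For every $\mu>\lambda$ there is an invertible $g$ such that an orthonormal basis $(w_i)$ of $g^\top Wg$ satisfies $\sum w_i^2\preceq\mu I$.*

*(b) Let $\mathcal I$ be the space of four-linear forms $\Xi$ such that*

- *$\Xi$ lies in $W$ as a function of arguments $1,2$;*
- *$\Xi+\tau_{13}\Xi+\tau_{23}\Xi=0$;*
- *$\Xi+\tau_{34}\Xi$ lies in $W$ as a function of arguments $3,4$.*

*Then $\dim\mathcal I\le640\lambda^2\nu$.*

*Proof.* (a) Fix a basis $(v_i)$ of $W$, and let $\Gamma(g)$ be the Gram determinant of the matrices $g^\top v_ig$. We minimize $f(g)=\Gamma(g)|\det g|^{-4\mu}$ over invertible $g$ of operator norm at most $1$.

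To see that the minimum exists, take a sequence with $\det g\to0$. Write $g=O\operatorname{diag}(t)O'$, with $O,O'$ orthogonal and $t_1\le\dots\le t_n\le1$. Passing to a subsequence, assume $O\to O_\infty$.

Scan the positions $(a,b)$, $a\le b$, in decreasing order of $a$. Greedily select $\nu$ of them so that the functionals $(O_\infty^\top wO_\infty)_{ab}$ are independent on $W$. By (4), applied to the span of the last $n-l$ columns of $O_\infty$, at most $\lambda l$ selected positions have $a\le l$. The Cauchy–Binet formula and summation by parts now give, eventually and for a constant $\kappa>0$,

$$\Gamma(g)\ge\kappa\prod_{\text{selected}}(t_at_b)^2\ge\kappa\prod_{\text{selected}}t_a^4\ge\kappa|\det g|^{4\lambda}.$$

So $f(g)\to\infty$, and a minimizer $g$ exists.

For a unit vector $v$ and small $t\ge0$, the matrix $g(I-tvv^\top)$ is feasible. The derivative of $\log f$ along this path at $t=0$ is $4\mu-4v^\top(\sum w_i^2)v$. It is nonnegative, which proves (a).

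(b) The definition of $\mathcal I$ does not involve an inner product. We may therefore assume that $\rho=\sum w_i^2\preceq\mu I$. Let $\Pi_{ij}$ project onto the forms that lie in $W$ in arguments $i,j$. The partial trace of the projector onto $W$ over either argument is $\rho$.

Take $\Xi\in\mathcal I$ of norm $1$. Then

$$\Pi_{13}\Xi=\tfrac12\Pi_{13}(\Xi+\tau_{13}\Xi)=-\tfrac12\tau_{23}\Xi,\qquad\Pi_{12}\Pi_{13}\Xi=\tfrac14\Xi .$$

Also $\tau_{34}\Xi=2\Pi_{34}\Xi-\Xi$, and $\Pi_{14}\tau_{34}\Xi=\tau_{34}\Pi_{13}\Xi$ has norm $\frac12$. Put $A_1=\Pi_{34}\Pi_{12}\Pi_{13}$ and $A_2=\Pi_{14}\Pi_{12}\Pi_{13}$. It follows that

$$\tfrac12\le2\|\Pi_{34}\Xi\|+\|\Pi_{14}\Xi\|=8\|A_1\Xi\|+4\|A_2\Xi\|.$$

Thus $\|A_1\Xi\|^2+\|A_2\Xi\|^2\ge1/320$. Summing over an orthonormal basis of $\mathcal I$ gives $\dim\mathcal I\le320(\|A_1\|_F^2+\|A_2\|_F^2)$. Taking partial traces, with subscripts indicating the remaining arguments, we find

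$$\|A_1\|_F^2=\operatorname{tr}_{13}\big(\Pi_{13}(\rho\otimes\rho)\big)\le\mu^2\nu,$$

$$\|A_2\|_F^2=\operatorname{tr}_{123}\big((\rho\otimes I\otimes I)\Pi_{12}\Pi_{13}\Pi_{12}\big)\le\mu\operatorname{tr}\rho^2\le\mu^2\nu .$$

Finally let $\mu\downarrow\lambda$. □

**Theorem 1.** *Let $T$ be a Hurwitz system on $\mathbb R^n$ and let $H\succ0$. Suppose that $\nu=\nu(T,H)\le n^{4/3}/1000$. Then there is a subspace $V$ of codimension at most $\nu/n+\frac12$ such that all $T(y)$, $0\ne y\in V$, have the same range.*

*Proof.* Since $\nu\ge1$, we have $n\ge178$ and $\nu\le10^{-4}n^2$. When we restrict $T$ to a subspace, indices refer to an orthonormal basis of that subspace.

*Step 1: removing $H$.* The space $\mathcal L=S^n\cap\ker L_H$ has codimension $\nu$. For $Z,Z'\in\mathcal L$, identity (3) gives

$$\phi(HY-YH)\bullet[Z,Z']=0\quad\text{for all }Y.$$

By Lemma 2(b), there is a subspace $V_1$ of codimension at most $9\nu/n$ such that $H$ commutes with $T(y)^\top T(y')$ for all $y,y'\in V_1$.

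These $T(y)$ therefore send distinct eigenspaces of $H$ into mutually orthogonal subspaces that do not depend on $y$. So $T(y)H=\tilde HT(y)$ on $V_1$, for a fixed invertible $\tilde H$. Consequently the entries of $T(y)T(y)^\top$ span a space $W$ of quadratic forms on $V_1$ with $\dim W\le\nu$. Taking the trace shows that $\|y\|^2\in W$.

*Step 2: the defect.* Put $\lambda=20\nu/n$. Choose $V_2\subseteq V_1$ minimizing $\dim W|_{V_2}+\lambda\dim(V_1/V_2)$. Then $\dim(V_1/V_2)\le n/20$, and $W|_{V_2}$ satisfies (4). For $y,y'\in V_2$, define

$$R(y,y')=(y^\top y')I-\tfrac12\big(T(y)T(y')^\top+T(y')T(y)^\top\big).$$

We have $R(y,y)\succeq0$ and $R(y,y)T(y)=0$. By polarization, every entry of $R(y_1,y_2)T(y_3)T(y_4)^\top$ belongs to the space $\mathcal I$ of Lemma 4. These matrices therefore span a space of dimension

$$D\le640\lambda^2\nu\le3\cdot10^{-4}n^2 .$$

Put $L=L_I$ and $\bar R=\sum_iR(e_i,e_i)$, and let $\Pi_0$ project onto $\ker\bar R$. Positivity gives $\Pi_0R(y,y')=0$. The space

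$$\mathcal A=\{Z\in K(V_2):\bar RL(Z)=0\}$$

has codimension at most $D$ in $K(V_2)$. For $Z\in\mathcal A$, the matrix $L(Z)$ is skew, so $L(Z)=\Pi_0L(Z)\Pi_0$.

*Step 3: a common range on a large subspace.* From $\Pi_0R=0$ and the Hurwitz relations,

$$\Pi_0T_iT_j^\top T(y)=\Pi_0\big(2y_jT_i-2y_iT_j+T(y)T_i^\top T_j\big).$$

For $Z\in K(V_2)$ this yields

$$\Pi_0L(Z)T(y)=\Pi_0\Big(T(y)\sum_{i,j}Z_{ij}J_{ij}+4T(Zy)\Big).$$

Combining this identity with its transpose, we obtain

$$\Pi_0[L(Z),L(Z')]\Pi_0=4\Pi_0L([Z,Z'])\Pi_0\qquad(Z,Z'\in K(V_2)).$$

Let $\theta(Z)=\frac14\Pi_0L(Z)\Pi_0$. Every $Z\in\mathcal A$ then satisfies $[\theta(Z),\theta(Z')]=\theta([Z,Z'])$ for all $Z'\in K(V_2)$. By the Jacobi identity, the $Z$ with this property form a Lie algebra. By Lemma 2(b), it contains $K(V_3)$ for some $V_3\subseteq V_2$ with $\dim(V_2/V_3)\le0.003n$. In particular $\dim V_3\ge0.94n$.

Thus $\theta$ is a representation of $K(V_3)$ by skew matrices, and it integrates to the simply connected group $\mathrm{Spin}(V_3)$. Take orthonormal $x,y\in V_3$ and $Z=xy^\top-yx^\top$. Then

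$$\theta(Z)=\tfrac12\Pi_0T(x)T(y)^\top\Pi_0$$

has norm at most $\frac12$. Moreover, $\exp(2\pi\theta(Z))$ is the image of $-1\in\mathrm{Spin}(V_3)$, an involution that does not depend on $x,y$. Let $Q$ be its $(-1)$-eigenspace. Then $\theta(Z)$ has eigenvalues $\pm i/2$ on $Q$ and vanishes on $Q^\perp$.

Since $T(x)T(y)^\top$ is a contraction, it must agree on $Q$ with the isometry $2\theta(Z)$. Hence $T(x)T(y)^\top Q=Q$. It follows that $P=T(y)^\top Q$ is the same subspace for all nonzero $y\in V_3$, and that $T(y)P=Q$.

If $P^\perp\ne0$, the maps $T(y):P^\perp\to Q^\perp$ form a Hurwitz system on $V_3$. Its map $L_I$ has rank at most $\nu$ on symmetric matrices, and it vanishes on $\mathcal A\cap K(V_3)$. Its rank is therefore at most $\nu+D<(\dim V_3)^2/4$, contrary to Lemma 3. So every $T(y)$ with $0\ne y\in V_3$ has range $Q$.

*Step 4: the sharp codimension.* Let $\Pi$ project onto $Q$, and define

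$$E(z)=(I-\Pi)T(z)H,\qquad V=\{z\in\mathbb R^n:E(z)=0\}.$$

All $T(y)$, $0\ne y\in V$, have range $Q$, and $j=\operatorname{codim}V\le0.06n$. Put $V'=V\cap V_1$ and $n'=\dim V'\ge n-j-9\nu/n$. For $y\in V'$ and any $z$,

$$E(z)T(y)^\top=(I-\Pi)L_H(zy^\top+yz^\top).\tag{5}$$

So the matrices (5) span at most $\nu$ dimensions. We now bound this dimension from below.

Let $a,b$ index a basis of $V'$. The $T_a$ are isometries onto $Q$, so they also satisfy $T_aT_b^\top+T_bT_a^\top=2\delta_{ab}\Pi$. For $z\perp V'$, put $G=\Pi T(z)$. The matrix $T_a^\top G$ is skew, hence normal, which gives $T_aG^\top G=GG^\top T_a$. Therefore $G^\top G$ commutes with every $J_{ab}$. By Step 1, so does

$$E(z)^\top E(z)=H(\|z\|^2I-G^\top G)H.$$

Split $\mathbb R^p$ into orthogonal subspaces $P_1,P_2,\dots$ that are irreducible under the $J_{ab}$. The space $Q_l=T_aP_l$ does not depend on $a$. By Schur's lemma, $\|E(z)u\|^2=g_l(z)\|u\|^2$ for $u\in P_l$ and $z\perp V'$, where $g_l$ is a quadratic form.

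The $J_{ab}$ with $a<b$ are orthonormal for the normalized trace on $P_l$. Indeed, for any two distinct ones, there is a third that commutes with one and anticommutes with the other.

Set $U_0=V'^\perp$, $U_l=\{z\in U_{l-1}:g_l(z)=0\}$ and $j_l=\dim(U_{l-1}/U_l)$. Then $\sum j_l=j$. Choose $g_l$-orthonormal vectors $z_1,\dots,z_{j_l}\in U_{l-1}$, and put $E_\alpha=E(z_\alpha)|_{P_l}$. The $j_ln'$ maps $E_\alpha T_a^\top$ on $Q_l$ have normalized Gram matrix

$$\operatorname{tr}\big(E_\alpha^\top E_\beta\,T_b^\top T_a|_{P_l}\big)/\dim P_l .$$

This agrees with the identity matrix when $\alpha=\beta$ or $a=b$. For fixed $\alpha\ne\beta$, Bessel's inequality bounds the sum of the squares of the remaining entries by $2$. The Gram matrix therefore has nullity at most $2j_l^2$.

The matrices (5) with $z\in U_{l-1}$ vanish on $Q_1,\dots,Q_{l-1}$. The ranks obtained for different $l$ therefore add, and

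$$\nu\ge\sum_l(j_ln'-2j_l^2)\ge j(n-3j-9\nu/n).$$

Since $j\le0.06n$, this first gives $j\le1.25\nu/n$. Substituting back gives $jn\le\nu+16\nu^2/n^2\le\nu+n/2$. □

Let $h(n)$ be the least $p$ for which there is a Hurwitz system on $\mathbb R^n$ with $q=p$. The Hurwitz–Radon theorem [12] states that $h(1),\dots,h(8)$ are $1,2,4,4,8,8,8,8$ and that $h(n+8)=16h(n)$. Hence $2^{n/2-1}\le h(n)\le2^{(n+1)/2}$.

**Theorem 2.** *Let $k+1\le N\le k^{4/3}/1000$, and let $d(k,N)$ be the least order of a description of $C^{k+1}$ that has a shape of dimension at most $N$. Then*

$$2h(k-\lceil N/k\rceil)\le d(k,N)\le3h(k-\lfloor N/k\rfloor).$$

*In particular,*

$$\tfrac12\cdot2^{(k-N/k)/2}\le d(k,N)\le6\cdot2^{(k-N/k)/2}.$$

*The lower bounds also hold for local shapes.*

*Proof.* Let $n=k-1$. Lemma 1(a) gives $T$ and $H$ with $\nu\le N-k\le n^{4/3}/1000$. By Theorem 1, $T$ restricts to a square system on a subspace of codimension $j\le\nu/n+\frac12\le n/2$. Hence $d\ge2p\ge2h(n-j)$. Also $N\ge k+n(j-\frac12)>jk$, so $n-j\ge k-\lceil N/k\rceil$.

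For the upper bound, put $j=\lfloor N/k\rfloor-1$. Take a square Hurwitz system $T^0$ on $\mathbb R^{n-j}$ of size $h(n-j)$, and set

$$T(y,z)=\begin{pmatrix}T^0(y)\\T^0(z,0)\end{pmatrix},\qquad y\in\mathbb R^{n-j},\ z\in\mathbb R^j.$$

The diagonal blocks of $TT^\top$ are scalar, and the off-diagonal blocks are bilinear in $(y,z)$. So $\nu(T,I)=1$ if $j=0$, and $\nu(T,I)\le2+j(n-j)\le jk$ otherwise. Now apply Lemma 1(b). □

We have not optimized the constant $1/1000$, and the range of Theorem 2 is nonempty only for large $k$. Together with the discussion after Definition 1, the theorem extends the observation of [13] to every description of subexponential order.

**Corollary 1.** *Let $B$ have order $d<2^{k/2-k^{1/3}}$, and let $\mathcal X\subseteq S^d$ be any subspace of dimension at most $k^{4/3}/1000$. Then for almost every $u$, the SDP associated with (1) has no optimal solution in $\mathcal X$.*

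## 4. Descriptions of small order

We now ask how far the dimension $k(k+3)/2$ of the arrow matrix can be reduced while the order stays close to its minimum.

**Theorem 3.** *(a) There is a description of $C^{k+1}$ of order at most $k+6$ and corank $4$ with a shape of dimension at most $k^2/8+O(k)$.*

*(b) Consider a sequence of descriptions with $k\to\infty$. If their orders are $k+o(k)$, or if their coranks are bounded, then their local shapes have dimension at least $(1/8-o(1))k^2$.*

*Proof.* (a) Let $l=\lceil(k-1)/4\rceil$, and regard $y\in\mathbb R^{k-1}$, padded with zeros, as a column of $l$ quaternions. Let $T(y)$ be the real $4l\times4$ matrix of the map $u\mapsto yu$. This is a Hurwitz system. The matrix $T(y)T(y)^\top$ represents the quaternionic Hermitian matrix $yy^*$, so $\nu(T,I)\le l(2l-1)$. Apply Lemma 1(b).

(b) Suppose the claim fails. Lemma 1(a) then gives a sequence $(T,H)$ with $\nu/n^2\to\gamma<1/8$. Passing to a subsequence, either $p$ is constant, or $p\ge19$ and $q=n+o(n)$.

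We may assume that $H=\operatorname{diag}(\alpha_1,\dots,\alpha_p)$ with $1=\alpha_1\ge\alpha_a>0$. Write the $a$th column of $T(y)$ as $F_ay$. Then $F_a^\top F_b+F_b^\top F_a=2\delta_{ab}I$ and $L_H(Z)=\sum\alpha_aF_aZF_a^\top$. For $a\ge2$, put $M_a=F_1^\top F_a=\phi(e_1e_a^\top)$. We have

$$F_1^\top L_H(Z)F_1=Z+\sum_{a\ge2}\alpha_aM_aZM_a^\top.\tag{6}$$

*Case 1: $p$ is constant.* We take limits along a fixed free ultrafilter. For a sequence $M$ of maps of bounded norm, defined on $\mathbb R^n$ or on $\mathbb R^{n\times n}$, let $\operatorname{rk}M$ be the mass outside $0$ of the limiting eigenvalue distribution of $M^*M$. By the Weyl inequalities, $\operatorname{rk}$ obeys the usual rank inequalities for sums and products. It is also lower semicontinuous for the seminorm $\lim\|M\|$.

The $t$th power of $L_H^*L_H$ is a sum of $p^{2t}$ maps $Z\mapsto\alpha MZM^\top$ with $\alpha\le1$ and $\|M\|\le1$. The traces of such a map on $S^n$ and on $K^n$ differ by $\alpha\operatorname{tr}M^2=O(n)$. So $L_H^*L_H$ has the same limiting distribution on these two spaces, and

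$$\gamma\ge\tfrac12\operatorname{rk}L_H.$$

It remains to prove $\operatorname{rk}L_H\ge1/4$, for which we follow Lemma 3. Replacing $H$ by its limit does not change $\operatorname{rk}L_H$. After deleting the columns of $T$ with $\alpha_a=0$, we may assume that $H\succ0$ is fixed.

Suppose that $\operatorname{rk}\phi(HY)\ge\frac12$ for some fixed $Y$. The limiting eigenvalue distribution of $\phi(HY)$ is symmetric about $0$, so all its atoms have mass at most $\frac12$. The same is true of its convolution with the distribution of $\phi(YH)$. Then (3) gives $2\operatorname{rk}L_H\ge\frac12$.

Otherwise, fix $\eta>0$ and choose $\phi_0=\phi(Y_0)$ with $\operatorname{rk}\phi_0\ge\sup_Y\operatorname{rk}\phi(Y)-\eta$. Let $\Pi$ be the spectral projector of $\phi_0^\top\phi_0$ for $[0,\varepsilon_n]$, where $\varepsilon_n\to0$ so slowly that $\lim\operatorname{tr}\Pi/n\ge\frac12$. Formula (2) holds in the seminorm. It gives $\operatorname{rk}(\Pi\phi(Y)\Pi)\le\eta$ for every $Y$, and in particular $\operatorname{rk}(\Pi M_a\Pi)\le\eta$. Compressing (6) by $Z\mapsto\Pi Z\Pi$, we get $\operatorname{rk}L_H\ge\frac14-p\eta$. Let $\eta\to0$.

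In both situations $\gamma\ge1/8$, a contradiction.

*Case 2: $p\ge19$ and $q=n+o(n)$.* The matrix $R_1=I-F_1F_1^\top$ has rank $o(n)$, and for $a,b\ge2$,

$$M_aM_b+M_bM_a=-2\delta_{ab}I+F_a^\top R_1F_b+F_b^\top R_1F_a.\tag{7}$$

Thus $M_2,\dots,M_{19}$ satisfy the Clifford relations up to rank $o(n)$.

They satisfy them exactly on an invariant subspace $V$ of codimension $o(n)$. To see this, let $M_g$ be the signed ordered product corresponding to a signed Clifford monomial $g$. The finitely many matrices $M_aM_g-M_{ag}$ have rank $o(n)$. If $V_0$ is their common kernel, take $V=\sum_gM_gV_0$.

Write the map (6) as

$$I+\sum_{a=2}^{19}\alpha_aM_a\otimes M_a+\Lambda,\qquad\Lambda=\sum_{b\ge20}\alpha_bM_b\otimes M_b .$$

For $2\le a\le19$, formula (7) shows that the anticommutator of $\Lambda$ with $M_a\otimes I$ is a sum of two terms. One has left factor $F_a^\top R_1\otimes I$, and the other has right factor $R_1F_a\otimes I$. Its rank is therefore $o(n^2)$, however large $p$ is. The same holds for $I\otimes M_a$.

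Compress the map to $V\otimes V$. Then average $\Lambda$ under conjugation by the finite group generated by $M_a\otimes M_a$ and $M_aM_b\otimes I$, for $2\le a,b\le19$. Both changes have rank $o(n^2)$, and $\Lambda$ now commutes with this group.

The commuting involutions $M_a\otimes M_a$ split $V\otimes V$ into eigenspaces indexed by $\sigma\in\{\pm1\}^{18}$. For $a\ne b$, the matrix $M_aM_b\otimes I$ flips the signs $\sigma_a$ and $\sigma_b$. So $\Lambda$ acts by similar matrices on the $2^{17}$ eigenspaces of each parity.

For a given eigenvalue $t$ of $\Lambda$, the sign vectors with $1+\sum\alpha_a\sigma_a+t=0$ form an antichain. By Sperner's theorem there are at most $\binom{18}{9}$ of them, as in Erdős [3]. The nullity of (6) is therefore at most

$$\binom{18}{9}2^{-17}n^2+o(n^2)\le0.371\,n^2+o(n^2).$$

Hence $\gamma\ge\frac12-0.371>\frac18$, again a contradiction. □

We close with the limits of these results. The absence of auxiliary variables is essential. With them, $C^{k+1}$ can be built from $k-1$ three-dimensional cones, and the resulting SDP has only $O(k)$ primal variables. Also, Theorems 2 and 3 do not meet. When the allowed order lies between $(1+\varepsilon)k$ and $2^{k/2-k^{1/3}}$ and the corank is unrestricted, we have shown only that the least dimension of a shape lies between $k^{4/3}/1000$ and $k^2/8+O(k)$. Whether it is quadratic for all descriptions of polynomial order remains open.
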